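# Nearly tight size bounds for semidefinite inner approximations of semi-infinite programs in high fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feasible methods for semi-infinite programming (SIP) replace infinitely many constraints by a finite restriction. Suppose that the decision vector lies in a box, the index set is $[0,1]^p$, and the constraint is twice continuously differentiable and affine in the decision vector. Then αBB convexification approximates the whole feasible set with tolerance $\epsilon$ by $O(\epsilon^{-p/2})$ linear inequalities. We prove that no smaller exponent is valid for all numbers of variables, even if auxiliary variables and linear matrix inequalities are allowed. For each $p$ and $\gamma>0$ we construct one such problem, whose number of variables depends only on $p$ and $\gamma$, for which every semidefinite restriction with tolerance $\epsilon$ has size at least $\epsilon^{-p/2+\gamma}$ when $\epsilon$ is small. The proof also gives polytopes with at most $N$ vertices and semidefinite extension complexity at least $N^{1-\gamma}$, for all large $N$, in a dimension depending only on $\gamma$. For the general quartic constraint in $p\ge36$ index variables, we prove a lower bound of order $\epsilon^{-(p-35)/32}$.

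**Keywords** Semi-infinite programming · Convexification · Inner approximation · Semidefinite extension complexity

## 1 Introduction

We study finite reformulations of the problem

$$
\begin{cases}\min\limits_{x\in X}\ f(x)\\ \ \text{s.t. } g(x,t)\le0,\quad t\in T,\end{cases}\tag{1}
$$

where $X=[-1,1]^n$, $T=[0,1]^p$, and $g$ is twice continuously differentiable and affine in $x$. The objective is arbitrary, since our results concern the feasible set. We write $G(x)=\max_{t\in T}g(x,t)$.

Plain discretization enlarges the feasible set, so its solutions may violate the constraint. Methods that guarantee feasibility shrink the set instead. They use interval extensions [4], a restricted right-hand side [15], or αBB relaxations of the lower level problem [7, 22]. Pang and Wu [17] combine the relaxation of [22] with a proximal bundle method for nonsmooth objectives. Their finite constraint function lies between $G$ and $G+\epsilon$, and a uniform subdivision achieves this with $O(\epsilon^{-p/2})$ nodes. One aim of their design is to keep the growing number of nodes out of the subproblems. This raises the question whether so many constraints are needed at all.

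Auxiliary variables sometimes save a great deal. The disc is defined by a one-parameter family of linear inequalities, yet it has a lifted polyhedral approximation of size $O(\log(1/\epsilon))$ [2]. Polynomial constraints in one index variable have exact semidefinite descriptions, which underlie the method of [18].

The corresponding question for polytopes has been studied under the name of extension complexity. Every $N$-gon has a linear lift of size $O(N^{2/3})$ [21]. Kwan, Sauermann and Zhao [12] proved that random polytopes inscribed in a sphere of fixed dimension have linear lifts of size $O(\sqrt N)$, and raised the conjecture that this holds for all polytopes of fixed dimension. They also found a lower bound $N^{1-o(1)}$ for linear lifts, in a dimension that grows with $N$. In fixed dimension, the best published lower bounds that we know come from counting arguments. They have order $N^{1/2}$ for linear lifts [6, 16] and $N^{1/4}$ for semidefinite lifts [1, 5].

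Two other semidefinite obstructions are relevant. Lee, Raghavendra and Steurer [13] derive size bounds from sum-of-squares degree bounds when the dimension grows. Scheiderer [20] uses nonnegative forms that are not sums of squares to exclude exact descriptions in fixed dimension. His theorem gives no rate for approximate descriptions.

In this paper we prove the following three statements.

- For every $p\ge1$ and $\gamma>0$ there is a problem (1), with $n=n(p,\gamma)$ and a Slater point, whose semidefinite restrictions with tolerance $\epsilon$ have size at least $\epsilon^{-p/2+\gamma}$ for all small $\epsilon$ (Theorem 2). This includes the case $p=1$ analyzed in [17].
- For every $\gamma\in(0,1)$ there is a fixed dimension in which, for all large $N$, some polytope with at most $N$ vertices needs semidefinite size $N^{1-\gamma}$ (Theorem 3). Thus the conjecture of [12] fails in high fixed dimension, even for semidefinite lifts and with any exponent below one in place of $1/2$.
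- For the general quartic constraint with $p\ge36$, the size is at least $c_p\epsilon^{-(p-35)/32}$ for small $\epsilon$ (Theorem 4). So the exponent grows linearly in $p$ even for polynomial data.

As in [13], we turn a small semidefinite description into a sum of squares that cannot exist. As in [20], the contradiction occurs on a small scale near a zero of a nonnegative form. The work lies in losing almost nothing in the exponent. We take matrix square roots one block of variables at a time, and split each increment into a part that is small relative to a mean and a part that is small in norm. This resembles the separation of dense and fixed blocks in lifting theorems for linear programs [11].

Section 2 contains the definitions, the known tools and the upper bound. Section 3 develops the construction. Section 4 proves the nearly tight bounds, Section 5 treats quartic constraints, and Section 6 concludes.

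We write $\mathbb S^r_+$ for the real positive semidefinite matrices of order $r$, and $\langle A,B\rangle=\operatorname{tr}AB$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{2q}$ are the operator, Frobenius and Schatten norms. We put $\mathrm e(a)=\exp(2\pi\mathrm ia)$. The mean of $W$ under a probability measure $\mu$ is $\mathbb E_\mu W$.

## 2 Preliminaries

We first define the size of a restriction and state three known results. We then give a necessary condition for small size, and recall the bound achieved by convexification.

### 2.1 Background

**Definition 1** A set $K\subseteq\mathbb R^n$ has a *representation of size $r$* if

$$
K=\{x\mid \text{there is }y\text{ with }(x,y)\in\mathcal L,\ \mathcal A(x,y)\succeq0\},
$$

where $\mathcal L$ is an affine subspace and $\mathcal A$ is an affine map into the symmetric matrices of order $r$.

Auxiliary variables and equations are not counted. A system of $r$ linear inequalities has size $r$, and several matrix inequalities count as the sum of their orders. The least size for a polytope is its *semidefinite extension complexity*.

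**Definition 2** A set $K$ is an *$\epsilon$-restriction* of (1) if

$$
\{x\in X\mid G(x)\le-\epsilon\}\subseteq K\subseteq\{x\in X\mid G(x)\le0\}.
$$

**Lemma 1** [3, Section X.1] *For $A,B\succeq0$,*

$$
\|A^{1/2}-B^{1/2}\|^2\le\|A-B\|,\qquad \|(A^{1/2}-B^{1/2})^2\|_F\le\|A-B\|_F.
$$

**Lemma 2** (Noncommutative Khintchine inequality [14]) *Let $W_i$ be symmetric matrices, let $\varepsilon_i$ be independent random signs, and let $q\ge1$ be an integer. Then*

$$
\Big(\mathbb E\Big\|\sum_i\varepsilon_iW_i\Big\|_{2q}^{2q}\Big)^{1/(2q)}\le C_q\Big\|\Big(\sum_iW_i^2\Big)^{1/2}\Big\|_{2q}.
$$

The same bound, with $2C_q$, holds for independent uniform points $\varepsilon_i$ of the unit circle. To see this, multiply them by independent signs and treat the real and imaginary parts separately.

**Lemma 3** (Grigoriev [9]; see also [13]) *For odd $l\ge3$ there is a linear functional $\Lambda$ on the real functions on $\{0,1\}^l$ such that $\Lambda(1)=1$, $\Lambda((\sum_i z_i-l/2)^2)=0$, and $\Lambda(P^2)\ge0$ for all polynomials $P$ of degree less than $l/2$.*

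### 2.2 Necessary conditions

The next two lemmas are standard; compare [8] and [5]. We include their short proofs.

**Lemma 4** *Let $K\neq\emptyset$ have a representation of size $r$. One can assign matrices $B(x)\in\mathbb S_+^{r+1}$ to the points $x\in K$, and matrices $A(\ell)\in\mathbb S_+^{r+1}$ to the affine functions $\ell$ that are nonnegative on $K$, so that $\ell(x)=\langle A(\ell),B(x)\rangle$.*

*Proof* Replace $\mathcal L$ by the affine hull of the feasible pairs $(x,y)$, and compress $\mathcal A$ to its range at a relative interior feasible pair. The representation is now strictly feasible. Conic duality gives $A\succeq0$ and $a\ge0$ with $\ell(x)=\langle A,\mathcal A(x,y)\rangle+a$ on $\mathcal L$. Take $A(\ell)=A\oplus a$ and $B(x)=\mathcal A(x,y)\oplus1$ for any feasible $y$. □

**Lemma 5** *Let $(A_i)$ be a finite family and $(B_j)$ any family in $\mathbb S^r_+$, with $\langle A_i,B_j\rangle\le S$. Without changing these inner products, we may assume that $\operatorname{tr}A_i\le r$ and $\operatorname{tr}B_j\le S$.*

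*Proof* Compress all matrices to the sum of the ranges of the $A_i$. Let $\bar A$ maximize the determinant on $\operatorname{conv}\{A_i\}$. Optimality gives $\operatorname{tr}\bar A^{-1}A_i\le r$. Use $\bar A^{-1/2}A_i\bar A^{-1/2}$ and $\bar A^{1/2}B_j\bar A^{1/2}$, padded with zeros. □

### 2.3 The upper bounding problem

The following is the construction of [17, 22] on a uniform grid.

**Proposition 1** *Problem (1) has an $\epsilon$-restriction defined by $O(\epsilon^{-p/2})$ linear inequalities.*

*Proof* Choose $\alpha>0$ with $\nabla_t^2g\succeq-\alpha I$ on $X\times T$. Divide $T$ into cubes of side $\delta$, and let $E$ be the set of their vertices. On the cube with center $c$, the function $g(x,t)+\frac\alpha2\|t-c\|^2$ is convex in $t$, so it is maximized at a vertex. Hence

$$
G(x)\le\max_{t\in E}g(x,t)+\frac{\alpha p\delta^2}{8}\le G(x)+\frac{\alpha p\delta^2}{8}.
$$

Take $\delta$ of order $\sqrt\epsilon$ with $\alpha p\delta^2/8\le\epsilon$, and require the middle expression to be nonpositive. □

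## 3 The construction

Throughout this section, $\kappa\ge5$ is a fixed integer and

$$
m=3\kappa,\qquad l=14\kappa^2,\qquad D=l-14\kappa=(1-1/\kappa)\,l.
$$

### 3.1 A form whose square roots involve almost all blocks

Robinson's form [19] is

$$
R_0(a,b,c)=a^2(a^2-b^2)(a^2-c^2)+b^2(b^2-a^2)(b^2-c^2)+c^2(c^2-a^2)(c^2-b^2).
$$

It is nonnegative by Schur's inequality. It vanishes on the ten lines spanned by $(1,\pm1,\pm1)$ and the permutations of $(1,\pm1,0)$.

No nonzero cubic form vanishes on these lines. Indeed, by sign and permutation symmetry it suffices to consider $abc$ and $a(\lambda_1a^2+\lambda_2b^2+\lambda_3c^2)$. Evaluation at $(1,1,1)$, $(1,1,0)$ and $(1,0,1)$ excludes both. Forms of lower degree are then excluded too.

For $\zeta=(\zeta^1,\dots,\zeta^\kappa)\in(\mathbb R^3)^\kappa=\mathbb R^m$, define

$$
M(\zeta)=\prod_{j=1}^\kappa R_0(\zeta^j).
$$

This is a nonnegative form of degree $6\kappa$. Suppose that a complex polynomial vanishes at all rational zeros of $M$. Fixing all groups of variables but one shows that each of its monomials has degree at least four in every group. Therefore

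$$
\text{a nonzero polynomial vanishing at all rational zeros of }M\text{ has degree at least }4\kappa.\tag{2}
$$

Let $Z\subseteq\mathbb Q^m$. A function $F$ on $Z^l$ has *order at most $D$* if

$$
\sum_{J\subseteq I}(-1)^{|J|}F(z^J)=0\tag{3}
$$

for all $z,z'\in Z^l$ and all $I\subseteq\{1,\dots,l\}$ with $|I|=D+1$. Here $z^J$ takes the blocks in $J$ from $z'$ and the others from $z$. A sum of functions, each depending on at most $D$ blocks, has this property.

Call a real kernel $Q$ on $Z^l\times Z^l$ *admissible* if it is positive semidefinite, each $Q(\cdot,z)$ has order at most $D$, and

$$
Q(z,z)=M(z_1+\dots+z_l).
$$

**Lemma 6** *There is a finite set $Z\subset\mathbb Q^m$ for which no admissible kernel exists.*

*Proof* Suppose otherwise, and put $\Gamma=\mathbb Q^m$.

*Step 1: an invariant kernel.* The entries of an admissible kernel are bounded in terms of its diagonal. A diagonal subsequence argument thus gives an admissible kernel on $\Gamma^l$. These kernels form a convex set that is compact under pointwise convergence. The abelian group $\Gamma_0=\{z\in\Gamma^l\mid\sum_i z_i=0\}$ acts on this set by simultaneous translation. By the Markov–Kakutani theorem, some admissible $Q$ is invariant.

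Write $Q(z,z')=\langle F(z),F(z')\rangle$ in the complex Hilbert space generated by the vectors $F(z)$. Then $F$ satisfies (3), and $\Gamma_0$ acts unitarily by translating the argument of $F$. By the spectral theorem, we may take the space to be $L^2(\Omega)$, with $\Gamma_0$ acting at each $\omega\in\Omega$ through a character. Put $\varphi_\omega(\zeta)=F(\zeta,0,\dots,0)(\omega)$, so that

$$
\int_\Omega|\varphi_\omega(\zeta)|^2\,d\omega=M(\zeta).\tag{4}
$$

Since $\Gamma$ is countable, the following statements hold simultaneously for almost every $\omega$, with $\varphi=\varphi_\omega$.

(a) There are characters $\chi_1=1,\chi_2,\dots,\chi_l$ of $\Gamma$ such that $F(z)(\omega)=\varphi(\sum_i z_i)\prod_i\overline{\chi_i(z_i)}$, and this function satisfies (3).

(b) $\varphi$ vanishes at every rational zero of $M$.

(c) For every $\zeta\in\Gamma$, we have $\liminf_{J\to\infty}J^{-6\kappa-1}\sum_{j=1}^J|\varphi(j\zeta)|^2<\infty$.

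Statement (c) follows from (4), homogeneity and Fatou's lemma. We show that (a)–(c) force $\varphi=0$, which contradicts (4).

*Step 2: at most $\kappa$ characters occur.* Let $S_a$ be translation by $a\in\Gamma$. In the group algebra $\mathbb C[\Gamma]$, let $\mathfrak m_\chi$ be the maximal ideal generated by the elements $S_a-\chi(a)$. By (a),

$$
\Big(\prod_{i\in I}\mathfrak m_{\chi_i}\Big)\varphi=0\qquad\text{whenever }|I|=D+1.\tag{5}
$$

The Chinese remainder theorem gives $\varphi=\sum_\chi\varphi_\chi$, summed over the distinct $\chi_i$, with $\varphi_\chi\in\mathbb C[\Gamma]\varphi$ and $\mathfrak m_\chi^l\varphi_\chi=0$. All $l$-th differences of $P_\chi=\bar\chi\varphi_\chi$ vanish. Thus $P_\chi$ is a polynomial on each lattice $(1/j!)\mathbb Z^m$, and hence on $\Gamma$.

If $\chi$ occurs fewer than $l-D$ times among the $\chi_i$, choose $I$ in (5) to avoid it. Then $\varphi_\chi$ is annihilated by two comaximal ideals, so it is zero. Consequently

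$$
\varphi=\sum_{\chi\in\Xi}P_\chi\,\chi,\qquad P_\chi\ne0,\qquad|\Xi|\le\frac l{l-D}=\kappa.
$$

*Step 3: a degree count.* Suppose that $\Xi\neq\emptyset$. We use the following elementary fact. Let $\lambda_i$ be distinct numbers of modulus one, and let $P_i$ be univariate polynomials, not all zero, of largest degree $e$. Then

$$
J^{-2e-1}\sum_{j=1}^J\Big|\sum_iP_i(j)\lambda_i^j\Big|^2\quad\text{has a positive limit}.\tag{6}
$$

Indeed, summation by parts shows that the cross terms tend to zero.

For distinct $\chi,\chi'\in\Xi$, the vectors $\zeta$ such that $\chi=\chi'$ on $\mathbb Q\zeta$ form a proper subspace of $\Gamma$. Choose a nonzero linear form $\ell_{\chi\chi'}$ vanishing on it. If $\ell_{\chi\chi'}(\zeta)\ne0$, then $\chi(\zeta/i!)\ne\chi'(\zeta/i!)$ for all large $i$.

First choose $\zeta$ at which all these linear forms, and the top homogeneous parts of all $P_\chi$, are nonzero. Applying (c) and (6) along the multiples of $\zeta/i!$ gives $\deg P_\chi\le3\kappa$ for every $\chi\in\Xi$.

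Next fix $\chi\in\Xi$. Let $\zeta$ be a rational zero of $M$ with $\ell_{\chi\chi'}(\zeta)\neq0$ for all $\chi'\neq\chi$. By (b), $\varphi$ vanishes on the multiples of $\zeta/i!$. Group the terms with equal character values and apply (6). This gives $P_\chi(\zeta)=0$.

Thus the nonzero polynomial $P_\chi\prod_{\chi'\ne\chi}\ell_{\chi\chi'}$ vanishes at all rational zeros of $M$. Its degree is at most $4\kappa-1$, contrary to (2). □

### 3.2 The choice of nodes

Fix $Z$ as in Lemma 6. From now until the end of the proof of Theorem 1, constants $C$ depend only on $\kappa$ and $Z$. For a large integer $L$, set

$$
s=L^{-5m},\qquad v=s^{-l},\qquad w=v\,s^{4m+4}\ge1,\qquad q=l^2,\qquad k=10mlq.\tag{7}
$$

Note that $k$ does not depend on $L$, and that $L^k=v^{2q}$.

Choose a set $U\subset\{0,\dots,L-1\}^k$ of $v$ points in which a sum of $q$ elements, with repetitions allowed, determines its summands up to order. Such a set can be built greedily. A new point $u$ is forbidden only if

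$$
ju=u_1+\dots+u_q-u_1'-\dots-u'_{q-j}
$$

for some $1\le j\le q$ and points already chosen. This excludes at most $qv^{2q-1}<L^k$ points. The use of such sets for matrix moment estimates is familiar in harmonic analysis [10].

The next lemma finds nearby thin slices of $U$ on which a given matrix function has almost the same mean.

**Lemma 7** *Let $L$ be sufficiently large. Let $W(u)$, $u\in U$, be symmetric matrices of order less than $v^{2l}$, with*

$$
0\preceq W(u)\preceq wI,\qquad \frac1v\sum_uW(u)\preceq I.
$$

*Then there are $Y\in[0,1]^{m\times k}$, $c\in[-1,kL+1]^m$, and probability measures $\nu_\zeta$ on $U$, $\zeta\in Z$, such that*

$$
\|Yu-c-s\zeta\|_\infty\le s^2\quad\text{on the support of }\nu_\zeta,\tag{8}
$$

$$
\|\mathbb E_{\nu_\zeta}W-\mathbb E_{\nu_{\zeta'}}W\|\le\sqrt s\quad\text{for all }\zeta,\zeta'\in Z.\tag{9}
$$

*Proof* Append a diagonal entry $1$ to every $W(u)$. Choose $Y$ uniformly at random, and put

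$$
V(\theta)=\frac1v\sum_u\mathrm e(\theta^TYu)W(u),\qquad\theta\in\mathbb R^m.
$$

Positivity and the Cauchy–Schwarz inequality give $\|V(\theta)\|\le1$.

If $\|\theta\|_\infty\ge1$, then $Y^T\theta$ modulo $\mathbb Z^k$ has density at most $2^k$ on the torus. For a uniform point $\vartheta$ of the torus, the choice of $U$ implies that $\sum_u\mathrm e(\vartheta^Tu)W(u)$ has the same $2q$-th Schatten moment as a sum with independent uniform phases. Since $\sum_uW(u)^2\preceq wvI$, Lemma 2 and (7) give

$$
\mathbb E\|V(\theta)\|\le Cv^{l/q}\sqrt{w/v}=Cs^{2m+1}\qquad(\|\theta\|_\infty\ge1).
$$

Let $\phi$ be the product of $m$ triangular probability densities on $[-s^2,s^2]$. Its Fourier transform satisfies $0\le\hat\phi\le1$ and $\int\hat\phi=s^{-2m}$. We can therefore fix $Y$ with

$$
\int_{\|\theta\|_\infty\ge1}\hat\phi(\theta)\|V(\theta)\|\,d\theta\le Cs.
$$

Define

$$
P(c)=\frac1v\sum_u\phi(Yu-c)W(u)=\int\hat\phi(\theta)\,\mathrm e(-\theta^Tc)V(\theta)\,d\theta.
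$$

Splitting the integral at $\|\theta\|_\infty=1$ shows that, for all $c$ and $c'$,

$$
\|P(c)\|\le C,\qquad\|P(c)-P(c')\|\le C(\|c-c'\|+s).\tag{10}
$$

The appended diagonal entry of $P$ is a probability density $P_0$ supported in $[-1,kL+1]^m$. Fix $c$ in this cube with $P_0(c)\ge(kL+2)^{-m}$. By (10), $P_0(c+s\zeta)\ge P_0(c)/2$ for all $\zeta\in Z$ when $L$ is large. Set

$$
\nu_\zeta(u)=\frac{\phi(Yu-c-s\zeta)}{vP_0(c+s\zeta)}.
$$

Then (8) holds, and $\mathbb E_{\nu_\zeta}W=P(c+s\zeta)/P_0(c+s\zeta)$. By (10), the left side of (9) is at most $CsL^{2m}=Cs^{3/5}\le\sqrt s$. □

### 3.3 Splitting the square roots

Introduce the alphabet $\Sigma=\{0\}\cup(\{1,2\}\times Z)$. For a word $\sigma$, let $a(\sigma)$ count the letters $(1,\zeta)$ and let $b(\sigma)$ count the letters $(2,\zeta)$. For $\sigma\in\Sigma^j$ and $z\in Z^j$, write $\sigma\sim z$ if $\sigma_i\in\{0,(1,z_i),(2,z_i)\}$ for every $i$. Fix $\zeta_*\in Z$.

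**Splitting procedure**

The data are a matrix $H\succ0$ and matrices $0\preceq W(u,u')\preceq H$, where $u\in U$ and $u'$ ranges over a finite set. The direct sum over $u'$ must have order less than $v^{2l}$. We suppress $u'$ in the formulas.

1. For each $u'$, put $\bar W=v^{-1}\sum_uW(u)$ and $R=\bar W+H/w$.
2. Apply Lemma 7 to the direct sum over $u'$ of the matrices $R^{-1/2}W(u)R^{-1/2}$. This gives $Y$, $c$ and $\nu_\zeta$, common to all $u'$. Let $\mu$ be the average of the uniform measure on $U$ and the $|Z|$ measures $\nu_\zeta$.
3. Put $W_\zeta=\mathbb E_{\nu_\zeta}W$ and $\Psi_\zeta=R^{1/2}(R^{-1/2}W_\zeta R^{-1/2})^{1/2}$.
4. Put

$$
\Phi_0=\Psi_{\zeta_*},\qquad
\Phi_{(1,\zeta)}=\bar WR^{-1}(\Psi_\zeta-\Psi_{\zeta_*}),\qquad
\Phi_{(2,\zeta)}=w^{-1}HR^{-1}(\Psi_\zeta-\Psi_{\zeta_*}).
$$

Step 2 is valid because $\bar W\preceq R$ and $W(u)\preceq wR$.

**Lemma 8** *We have $\Phi_0+\Phi_{(1,\zeta)}+\Phi_{(2,\zeta)}=\Psi_\zeta$ and $\Psi_\zeta\Psi_\zeta^T=W_\zeta$. For every letter $\tau\in\Sigma$,*

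$$
\Phi_\tau\Phi_\tau^T\preceq Cs^{a(\tau)/2}\,\mathbb E_\mu W,\qquad \Phi_\tau\Phi_\tau^T\preceq w^{-b(\tau)}H.
$$

*Proof* The identities are immediate. So are the bounds for $\tau=0$, since $\Phi_0\Phi_0^T=W_{\zeta_*}$. By (9) and Lemma 1,

$$
(\Psi_\zeta-\Psi_{\zeta_*})(\Psi_\zeta-\Psi_{\zeta_*})^T\preceq\sqrt s\,R.
$$

If $0\preceq S\preceq R$, then $SR^{-1}S\preceq S$. Taking $S=\bar W$ and $S=H/w$ gives

$$
\Phi_{(1,\zeta)}\Phi_{(1,\zeta)}^T\preceq\sqrt s\,\bar W,\qquad
\Phi_{(2,\zeta)}\Phi_{(2,\zeta)}^T\preceq H/w.
$$

This proves both bounds for $(1,\zeta)$ and the second bound for $(2,\zeta)$. Finally, $\Phi_{(2,\zeta)}=\Psi_\zeta-\Phi_0-\Phi_{(1,\zeta)}$, so

$$
\Phi_{(2,\zeta)}\Phi_{(2,\zeta)}^T\preceq3(W_\zeta+W_{\zeta_*}+\bar W)\preceq C\,\mathbb E_\mu W.\qquad\square
$$

We now apply the procedure to the $l$ blocks in turn.

**Lemma 9** *Let $L$ be sufficiently large, let $r\le v^l$, and let $A:U^l\to\mathbb S^r_+$ satisfy $A\preceq rI$. There are data $Y_i,c_i,\nu_{i,\zeta}$, $1\le i\le l$, in the ranges of Lemma 7 and satisfying (8), a probability measure $\mu$ on $U^l$, and matrices $F_\sigma$, $\sigma\in\Sigma^l$, such that*

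$$
\Big(\sum_{\sigma\sim z}F_\sigma\Big)\Big(\sum_{\sigma\sim z}F_\sigma\Big)^T=\mathbb E_{\nu_{1,z_1}\otimes\dots\otimes\nu_{l,z_l}}A\qquad(z\in Z^l),\tag{11}
$$

$$
F_\sigma F_\sigma^T\preceq Cs^{a(\sigma)/2}\,\mathbb E_\mu A,\qquad F_\sigma F_\sigma^T\preceq Crw^{-b(\sigma)}I.\tag{12}
$$

*Proof* We prove by induction on $j$ the same statement for the first $j$ blocks, pointwise in the remaining $l-j$ blocks. The matrices $F_\sigma$, $\sigma\in\Sigma^j$, may depend on the remaining blocks. The measures, and the data $Y_i$ and $c_i$, may not. For $j=0$, take $F_\emptyset=A^{1/2}$.

Suppose that the statement holds for $j<l$ with constant $C_j$. Write the remaining blocks as $(u,u')\in U\times U^{l-j-1}$. Stack the matrices $F_\sigma(u,u')$ vertically, and let $W(u,u')$ be this stack times its transpose. Let $H$ be block diagonal, with blocks $|\Sigma|^jC_jrw^{-b(\sigma)}I$.

A positive semidefinite matrix with $|\Sigma|^j$ diagonal blocks is at most $|\Sigma|^j$ times its block diagonal. Hence $W\preceq H$. The direct sum over $u'$ has order at most $|\Sigma|^lv^{2l-1}<v^{2l}$, so the splitting procedure applies.

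Define $F_{\sigma\tau}(u')$ to be the row block of $\Phi_\tau(u')$ indexed by $\sigma$. The diagonal blocks of the inequalities in Lemma 8 give (12) for $j+1$, with the product of the old and the new measure $\mu$.

For $z\in Z^j$, let $E_z$ be the matrix that adds the row blocks with $\sigma\sim z$. The sum of the new matrices whose words match $(z,\zeta)$ is $E_z\Psi_\zeta$, and

$$
E_z\Psi_\zeta\Psi_\zeta^TE_z^T=\mathbb E_{\nu_\zeta}(E_zWE_z^T).
$$

The induction hypothesis now gives (11) for $j+1$. □

## 4 Lower bounds

Let $\mathcal P_{d,e}$ be the set of polynomials of degree at most $e$ that are nonnegative on $\mathbb R^d$ and have all coefficients in $[-1,1]$. We begin with a statement about factorizations, from which the two main results follow.

**Theorem 1** *For every $\gamma\in(0,1)$ there are integers $d$ and $e$ with the following property. For every sufficiently large $N$ there is a set $E_N\subset[0,1]^d$ of at most $N$ points such that, whenever $0\le\rho\le N^{-\gamma}$ and*

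$$
h(\xi)+\rho=\langle A(\xi),B(h)\rangle\qquad(\xi\in E_N,\ h\in\mathcal P_{d,e})\tag{13}
$$

*with $A(\xi),B(h)\in\mathbb S_+^r$, we have $r\ge N^{1-\gamma}$.*

*Proof* Use Section 3 with $\kappa=\lceil4/\gamma\rceil$, and put $d=kl$ and $e=6\kappa$. Given $N$, take the largest $L$ with $v^l\le N$, and let $E_N=L^{-1}U^l$. Since $v^l$ is a fixed power of $L$, we have $v^l\ge N/2$ for large $N$.

Suppose that (13) holds with $r<N^{1-\gamma}$ for arbitrarily large $N$. Along this sequence, eventually $r\le v^{l-42\kappa}$ and $\rho\le s^{7\kappa}$. By (7),

$$
rw^{-(l-28\kappa)}\le v^{-14\kappa}s^{-(12\kappa+4)l}=s^{(2\kappa-4)l}\le s^{7\kappa}.\tag{14}
$$

The entries in (13) are bounded by a constant. By Lemma 5 we may assume that $A(\xi)\preceq rI$ and $\operatorname{tr}B(h)\le C$. Regard $A$ as a function on $U^l$ and apply Lemma 9. With the resulting $Y_i$ and $c_i$, define

$$
h(\xi)=c_0\,M\Big(\sum_{i=1}^l(Y_i\xi_i-c_i/L)\Big),\qquad\xi\in(\mathbb R^k)^l.
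$$

The entries of $Y_i$ and $c_i/L$ are bounded independently of $L$. Hence $h\in\mathcal P_{d,e}$ for a fixed small $c_0>0$. Put $B=B(h)$ and

$$
\eta=c_0(s/L)^{6\kappa}=c_0s^{6\kappa+2/5},
$$

so that $s^{7\kappa}=o(\eta)$. By (8), (11), (13) and the homogeneity of $M$,

$$
\Big\|\sum_{\sigma\sim z}B^{1/2}F_\sigma\Big\|_F^2=\eta\big(M(z_1+\dots+z_l)+o(1)\big)\qquad(z\in Z^l).\tag{15}
$$

The number $\langle B,\mathbb E_\mu A\rangle$ is a mean of entries in (13), so it is bounded. Thus (12) gives

$$
\|B^{1/2}F_\sigma\|_F^2\le C\min\{s^{a(\sigma)/2},\ rw^{-b(\sigma)}\}.
$$

If $a(\sigma)+b(\sigma)>D$, then $a(\sigma)\ge14\kappa$ or $b(\sigma)\ge l-28\kappa$. In both cases the last bound is at most $Cs^{7\kappa}=o(\eta)$, by (14) in the second case.

The number of words does not depend on $L$. We may therefore discard these words from (15). The function

$$
\tilde F(z)=\eta^{-1/2}\sum_{\sigma\sim z,\ a(\sigma)+b(\sigma)\le D}B^{1/2}F_\sigma
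$$

then satisfies $\|\tilde F(z)\|_F^2\to M(z_1+\dots+z_l)$. The condition $\sigma\sim z$ involves only $a(\sigma)+b(\sigma)$ blocks of $z$, so $\tilde F$ has order at most $D$.

The kernels $\operatorname{tr}(\tilde F(z)\tilde F(z')^T)$ on the finite set $Z^l$ are bounded. Any limit of a subsequence is admissible, which contradicts Lemma 6. □

**Theorem 2** *For every $p\ge1$ and $\gamma>0$ there are an integer $n$ and a function $g\in C^2(\mathbb R^n\times\mathbb R^p)$, linear in $x$, with the following properties. Problem (1) has a Slater point. For every sufficiently small $\epsilon>0$, every representation of an $\epsilon$-restriction of (1) has size at least*

$$
\epsilon^{-p/2+\gamma}.
$$

*Proof* Choose $\gamma'\in(0,1)$ such that

$$
\frac{p(1-\gamma')}{2+p\gamma'}>\frac p2-\gamma,\tag{16}
$$

and apply Theorem 1 with $\gamma'$. Identify a polynomial $h$ of degree at most $e$ in $d$ variables with its coefficient vector. The decision vector is $x=(x_0,h)$, so $n=1+\binom{d+e}{e}$.

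For $j\ge j_0$, with $j_0$ large, divide the cube $[1/(j+1),1/j]^p$ into $N_j=2^{jp}$ cubes of side $\delta_j=2^{-j}/(j(j+1))$. Assign a different small cube to each $\xi\in E_{N_j}$. Let $\psi_{j,\xi}$ be a rescaled copy of one fixed smooth bump, supported in the interior of that cube, with values in $[0,1]$ and maximum one. With $\beta_j=\delta_j^2/j$, define

$$
g(x,t)=-x_0-\sum_{j\ge j_0}\beta_j\sum_{\xi\in E_{N_j}}\psi_{j,\xi}(t)\,h(\xi).
$$

The supports are disjoint, and the coefficient functions in the $j$-th term have $C^2$ norm $O(1/j)$. The series of coefficient functions therefore converges in $C^2$. The point $(1/2,0)$ is a Slater point.

Let $K$ be an $\epsilon$-restriction with a representation of size $r$. For every $h\in\mathcal P_{d,e}$ we have $G(\epsilon,h)\le-\epsilon$, so $(\epsilon,h)\in K$. The constraint at a maximum point of $\psi_{j,\xi}$ says that $h(\xi)+x_0/\beta_j\ge0$ on $K$. Lemma 4 now gives a factorization (13) on $E_{N_j}$, of order $r+1$, with $\rho=\epsilon/\beta_j$.

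Take the largest $j$ with $\epsilon\le\beta_jN_j^{-\gamma'}$. Since $\beta_j=2^{-2j-o(j)}$, we have $2^j=\epsilon^{-1/(2+p\gamma')+o(1)}$. Theorem 1 yields

$$
r+1\ge N_j^{1-\gamma'}=\epsilon^{-p(1-\gamma')/(2+p\gamma')+o(1)}.
$$

Together with (16), this proves the claim. □

**Theorem 3** *For every $\gamma\in(0,1)$ there is an integer $n$, with $\log n=O(\gamma^{-1}\log(2/\gamma))$, such that for every sufficiently large $N$ some polytope in $\mathbb R^n$ with at most $N$ vertices has semidefinite extension complexity at least $N^{1-\gamma}$.*

*Proof* Apply Theorem 1 with $\gamma/2$. Map each $\xi\in E_N$ to its vector of monomials of degree at most $e$, and take the convex hull. Every $h\in\mathcal P_{d,e}$ defines a linear function that is nonnegative on this polytope. By Lemma 4, with the two families of matrices interchanged, a representation of size $r$ gives (13) with $\rho=0$ and order $r+1$. Hence $r\ge N^{1-\gamma/2}-1\ge N^{1-\gamma}$ for large $N$.

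Finally, $n=\binom{d+e}{e}$, where $d=O(\kappa^9)$, $e=6\kappa$ and $\kappa=\lceil8/\gamma\rceil$. □

Every polytope with at most $N$ vertices is a linear image of a simplex with at most $N$ facets. The exponent in Theorem 3 therefore cannot exceed one.

**Remark 1** Let $i\ge2$ be an integer. Taking $\beta_j=\delta_j^i/j$ in the proof of Theorem 2, with $\gamma'$ small enough, gives a $C^i$ constraint and the lower bound $\epsilon^{-p/i+\gamma}$. For $p=1$ this is again nearly tight. One can use Taylor polynomials on $O(\epsilon^{-1/i})$ intervals, and express each polynomial constraint by matrix inequalities of bounded order.

## 5 Quartic constraints

The constraint in Theorem 2 has limited smoothness. We now show that polynomial data also force an exponent proportional to $p$. A simpler, mean-square version of Lemma 9 suffices.

**Theorem 4** *Let $p\ge36$ and $n=\binom{p+4}4$, and let*

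$$
g(x,t)=-\sum_{|\beta|\le4}x_\beta t^\beta.
$$

*There is $c_p>0$ such that, for every sufficiently small $\epsilon>0$, every representation of an $\epsilon$-restriction of (1) has size at least $c_p\epsilon^{-(p-35)/32}$.*

*Proof* In this proof, $l$ is the largest odd integer with $2l\le p$, and constants depend only on $p$. We use $2l$ index variables, grouped into $l$ blocks $(t_i,t_i')\in[0,1]^2$, and set the others to zero.

Let an $\epsilon$-restriction have size $r-1$. Apply Lemmas 4 and 5 to the constraints on a grid of mesh at most $\epsilon$, and extend the constraint matrices by rounding to the grid. We obtain a piecewise constant function $A$ with $\operatorname{tr}A\le r$. For each nonnegative polynomial $h$ of degree at most four with coefficients in $[-1/2,1/2]$, the point $h+\epsilon$ lies in the restriction. It gives a matrix $B\succeq0$ with

$$
\operatorname{tr}B\le C,\qquad\langle A(\cdot),B\rangle=h+O(\epsilon)\quad\text{uniformly on }[0,1]^{2l}.\tag{17}
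$$

*Step 1: one block.* Let $0<s\le1/3$. For a bounded Borel matrix function $W$ on $[0,1]^2$, extended by zero, put

$$
W_\zeta(a,b)=\int_0^1W(t,at+b+s\zeta)\,dt,\qquad\zeta\in\{0,1\}.
$$

Apply Plancherel's theorem in $b$, with dual variable $\theta$, and then in $a$. This gives

$$
\iint_{\mathbb R^2}\|W_1-W_0\|_F^2\,da\,db\le\sup_{\theta\ne0}\frac{|\mathrm e(s\theta)-1|^2}{|\theta|}\int\|W\|_F^2\le4\pi s\int\|W\|_F^2.
$$

For $W\succeq0$, define

$$
\Phi=\begin{pmatrix}W_0^{1/2}\\ s^{-1/4}(W_1^{1/2}-W_0^{1/2})\end{pmatrix}.
$$

By Lemma 1,

$$
\|\Phi\Phi^T\|_F=\|\Phi^T\Phi\|_F\le\|W_0\|_F+s^{-1/2}\|W_1-W_0\|_F.
$$

Choose $(a,b)$ uniformly from $[0,1/3]^2$, so that both segments lie in the unit square. Using Jensen's inequality for $W_0$, we obtain

$$
\mathbb E\|\Phi\Phi^T\|_F^2\le C\int\|W\|_F^2.\tag{18}
$$

*Step 2: iteration.* Start with $W=A$. Apply Step 1 to the first block, pointwise in the other blocks. Integrate (18) over those blocks, and fix $(a_1,b_1)$ for which the integral is at most its mean. Continue with $W=\Phi\Phi^T$ and the second block, and so on.

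The final matrix $\Phi$ satisfies $\|\Phi\Phi^T\|_F\le Cr$. Its row blocks are indexed by the sets $J\subseteq\{1,\dots,l\}$ of steps at which the lower half was taken. Write them as $s^{-|J|/4}F_J$, so that

$$
\|F_JF_J^T\|_F\le Crs^{|J|/2}.\tag{19}
$$

At each step, $(I,\ \zeta s^{1/4}I)\,\Phi=W_\zeta^{1/2}$. As in Lemma 9, it follows that

$$
F(z)=\sum_JF_J\prod_{i\in J}z_i,\qquad z\in\{0,1\}^l,
$$

is a square root of a mean of $A$. Precisely, $F(z)F(z)^T$ is the mean of $A$ over the product of the segments $t_i'=a_it_i+b_i+sz_i$.

*Step 3: the test polynomial.* For a sufficiently large constant $\lambda$, the quartic

$$
\Theta(z)=\Big(\sum_iz_i-\frac l2\Big)^2-\frac18+\lambda\sum_iz_i^2(1-z_i)^2
$$

is nonnegative on $\mathbb R^l$. Indeed, the first square exceeds $1/8$ near $\{0,1\}^l$, and the last sum is bounded away from zero elsewhere. The functional of Lemma 3 satisfies $\Lambda(\Theta)=-1/8$.

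Use (17) with

$$
h=c_0s^4\,\Theta\Big(\big((t_i'-a_it_i-b_i)/s\big)_{i=1}^l\Big).
$$

Its coefficients lie in $[-1/2,1/2]$ for a fixed small $c_0>0$. We obtain

$$
\|B^{1/2}F(z)\|_F^2=c_0s^4\Theta(z)+O(\epsilon).
$$

By (19), deleting the terms with $|J|>l/2$ changes $B^{1/2}F(z)$ by at most $C(rs^{l/4})^{1/2}$ in Frobenius norm.

Let $\tau\in(0,1)$ be a constant, and choose $s$ by $\epsilon=\tau s^4$. If $r\le\tau s^{4-l/4}$, then $\Theta$ is within $C\sqrt\tau$, uniformly on $\{0,1\}^l$, of a sum of squares of polynomials of degree less than $l/2$. For small $\tau$ this contradicts Lemma 3.

Hence $r\ge c\,\epsilon^{1-l/16}$ for some $c>0$. Since $2l\ge p-3$, the theorem follows. □

## 6 Conclusions

For $C^2$ constraints that are affine in the decision vector, the convexified upper bounding problem has size $O(\epsilon^{-p/2})$. Theorem 2 shows that no linear or semidefinite reformulation has a smaller exponent valid for every number of variables. Theorem 3 gives the corresponding statement for polytopes. Theorem 4 shows that, for the general quartic constraint, the best exponent still has order $p$.

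These results have two limitations. First, the dimensions in Theorems 2 and 3 are very large, and the thresholds on $\epsilon$ and $N$ are not explicit, because Lemma 6 uses compactness. The exact exponent for a given $n$ is not determined here. Second, the bounds concern restrictions that approximate the whole feasible set. They do not limit a method that refines only where its iterates require it, as the algorithm of [17] does. In the worst case, any saving in the exponent that holds for all $n$ must come from such locality or from constraints that are not semidefinite.
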